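# When Does Federated Dual Averaging Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Dual Averaging (FedDualAvg) was designed to learn sparse models from decentralized data. Its guarantees bound the objective of an averaged output, up to an error floor set by the learning rate. In this paper, we ask whether the sparse model itself converges. For the federated Lasso with $M$ strongly convex clients, we show that the answer changes sharply when the relative dissimilarity of the client Hessians crosses $1/\sqrt M$. Below this threshold, every small constant learning rate gives convergence to a limit that does not depend on the initialization. Above it, a single instance lets FedDualAvg simulate a universal computer at every small learning rate and every number $K\ge2$ of local steps. A feature can then enter and leave the model forever, and convergence is undecidable. For the generalized Lasso, the threshold drops to zero even with two clients. Primal averaging converges linearly on all of these instances.

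## 1 Introduction

Federated Learning trains a shared model by alternating local computation with averaging at a server. In many applications the model should also be sparse, because the selected features are the object of interest. The basic example is the *federated Lasso*

$$
\min_{w\in\mathbb R^d}\ F(w)+\lambda\|w\|_1,\qquad F:=\frac1M\sum_{m=1}^M F_m,\qquad F_m(w):=\tfrac12w^\top H_mw-b_m^\top w. \tag{FL}
$$

Yuan, Zaheer and Reddi [1] observed that an average of sparse client models is dense, and named this the "curse of primal averaging." Their remedy, FedDualAvg, averages the clients' dual states and thresholds afterwards. In their experiments, it runs with constant learning rates and is judged by the features it selects.

Their theory concerns the objective value of a time average. It does not say whether the model, or its support, ever settles. There is good reason to expect that it does. Centralized dual averaging converges on (FL), and primal averaging converges because each round is a contraction.

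In this paper, we show that combining dual averaging with local steps can destroy convergence, and we determine how much heterogeneity this takes. The failure needs no gradient noise, non-convexity or large learning rate.

**Contributions.** Let $\delta$ denote the relative dissimilarity of the client Hessians (Assumption 1).

- If $\delta<1/\sqrt M$, the server model and all client models converge, under an explicit dimension-free bound on the learning rate (Section 4.1).
- For every $M\ge2$ and every $\delta>1/\sqrt M$, convergence can fail at all small learning rates, and is undecidable (Section 4.2).
- For regularizers $\lambda\|Dw\|_1$, the same failure occurs for every $\delta>0$ with two clients (Section 4.3).
- At a fixed learning rate, non-convergence survives perturbations of the data and the initialization, already with six features (Section 5).

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $x_+$ for the coordinatewise positive part, $e_j$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. Soft thresholding is $S_\theta(z):=(z-\theta\mathbf 1)_+-(-z-\theta\mathbf 1)_+$. Throughout, $M\ge2$, $\lambda>0$, each $H_m$ is positive definite, and $w^\star$ is the optimum.

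### 1.1 Additional Related Work

**Limits of federated algorithms.** The constant-step limit of FedAvg and its relatives is well understood [2, 3, 4]. Bolouri [5] studies the limit of primal averaging with local coordinate descent for the Lasso. Follow-ups to [1] modify the algorithm, using strong convexity or drift correction to improve its rates [6, 7, 8]. We know of no earlier convergence criterion or counterexample for the iterates of FedDualAvg itself.

**Dual averaging.** Centralized dual averaging identifies the optimal support under strict complementarity [9, 10]. Anagnostides et al. [11] show that its continuous-time version can fail to converge on a non-convex objective. Vansover-Hager et al. [12] show that mirror descent can be exponentially sensitive to its initialization on convex objectives. In our counterexamples, the geometry is Euclidean and every loss is a strongly convex quadratic.

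Our potential function is a sum of the generalized Bregman divergences used in [13, 1]. Similar integral potentials are classical for recurrent networks [14], and our reference run resembles Kohlberg's invariant half-lines [15].

**Computation by dynamical systems.** Piecewise-linear recurrent networks are universal [16], and online gradient descent can simulate space-bounded computation on a suitable data sequence [17]. Closest to our simulation is that of Gamarnik and Katz [18], who encode counter machines in a Skorokhod problem with a non-symmetric reflection matrix. Storing counters in slack variables is an idea from that line of work. The new points here are that local steps produce the required non-symmetric dynamics from nearly identical symmetric Hessians, and the exact similarity level at which they can do so.

## 2 Preliminaries

### 2.1 Federated Dual Averaging

We study FedDualAvg with the Euclidean distance-generating function, exact gradients, full participation, client learning rate $\eta$ and unit server learning rate. Let $\theta_{r,k}:=\eta\lambda(rK+k)$ and $z_0:=w_0$. In round $r$, each client starts from $z^m_{r,0}:=z_r$ and runs, for $k=0,\dots,K-1$,

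$$
w^m_{r,k}=S_{\theta_{r,k}}(z^m_{r,k}),\qquad z^m_{r,k+1}=z^m_{r,k}-\eta\nabla F_m(w^m_{r,k}). \tag{1}
$$

The server sets $z_{r+1}:=\frac1M\sum_m z^m_{r,K}$. Its model, and the averaged output analyzed in [1], are

$$
w_r:=S_{\theta_{r,0}}(z_r),\qquad \hat w_R:=\frac1{KR}\sum_{r=0}^{R-1}\sum_{k=1}^K S_{\theta_{r,k}}\Big(\frac1M\sum_m z^m_{r,k}\Big).
$$

For the regularizer $\lambda\|Dw\|_1$, the map $S_\theta$ is replaced by the proximal map of $\theta\|D\cdot\|_1$.

### 2.2 Primal Averaging

If $\mu I\preceq H_m\preceq LI$ and $\eta\le1/L$, a gradient step contracts distances by the factor $1-\eta\mu$. Proximal maps are non-expansive, and an average of contractions is a contraction. Hence FedAvg and Federated Mirror Descent [1], with unit server learning rate, converge linearly to a unique limit however heterogeneous the clients are.

## 3 Limitation of FedDualAvg: Curse of Dual Averaging

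Two features of (1) break this argument.

**Unselected features have memory.** Define the *margin* $p:=z-\theta\mathbf 1$ and put $\beta_m:=b_m-\lambda\mathbf 1$. As long as $p\ge-2\theta\mathbf 1$, a local step reads

$$
w=p_+,\qquad p\leftarrow p+\eta(\beta_m-H_mw). \tag{2}
$$

A negative margin has no effect on the model and does not decay. It can store an arbitrarily large number.

**Different clients supply different columns.** Column $j$ of $H_m$ acts only when client $m$ selects feature $j$. Consider

$$
H_1=\tfrac12\begin{pmatrix}1&-1\\-1&3\end{pmatrix},\qquad H_2=\tfrac12\begin{pmatrix}3&-1\\-1&1\end{pmatrix},
$$

for which $\|H_m-I\|=1/\sqrt2$. Suppose local drift makes client 1 select only feature 1, and client 2 only feature 2. The server then responds to the first column of $H_1$ and the second column of $H_2$. These columns sum to zero, so there is no restoring force in the direction $(1,1)$. Small perturbations of the Hessians now govern the motion, and their stitched-together columns need not form a symmetric matrix.

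## 4 Theoretical Results

We measure heterogeneity by Hessian similarity.

**Assumption 1.** There are $\mu,L>0$, $\delta\in[0,1)$ and a symmetric matrix $Q$ such that $\mu I\preceq Q\preceq LI$ and, for every $m$,

$$H_m\preceq LI,\qquad \|H_m-Q\|\le\delta\mu.$$

The linear terms $b_m$ are unrestricted. For least-squares clients, the uniform gradient-heterogeneity assumption of [1] forces all Hessians to agree, which is the case $\delta=0$.

### 4.1 Below the Threshold: Convergence

**Theorem 4.1.** *Suppose Assumption 1 holds with $\delta<1/\sqrt M$, and let*

$$
0<\eta\le\frac{(1-\delta\sqrt M)\,\mu}{4\sqrt M\,KL^2}.
$$

*Then there are vectors $\bar w^m_k$, independent of $w_0$, such that $\sum_r\|w^m_{r,k}-\bar w^m_k\|^2<\infty$ for all $m$ and all $k<K$. In particular, $w_r$ converges.*

### 4.2 Above the Threshold: Undecidability

We use Minsky's theorem [19]: there is a fixed two-counter machine $\mathcal U$ for which it is undecidable, given $N\in\mathbb N$, whether $\mathcal U$ halts from the counter values $(N,0)$.

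**Theorem 4.2.** *Let $M\ge2$ and $1/\sqrt M<\delta<1$. There is one instance of* (FL)*, with rational data and $\|H_m-I\|<\delta$, that has the following property. For every $K\ge2$, every $0<\eta\le\frac1{8K}$ and every $N\in\mathbb N$, there is an initialization $w_0$ such that:*

*(a) If $\mathcal U$ halts on $N$, then $w_r\to w^\star$.*

*(b) Otherwise, one feature enters and leaves the support of $w_r$ infinitely often, and neither $w_r$ nor $\hat w_R$ converges.*

*For rational $\eta$, the vector $w_0$ is rational and computable from $(K,\eta,N)$. Thus convergence from a given initialization is undecidable. For $K=2$ and any such rational $\eta$, it is also undecidable when $w_0=0$ and the data, subject to $\|H_m-I\|<\delta$, are the input.*

**Remark.** Suppose we only know that the spectra of all $H_m$ lie in $[a,\kappa a]$. Taking $Q=\frac{(1+\kappa)a}{2}I$ gives $\delta=\frac{\kappa-1}{\kappa+1}$. The two theorems therefore identify the critical condition number

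$$
\kappa_M=\frac{\sqrt M+1}{\sqrt M-1}.
$$

It equals $3+2\sqrt2$ for two clients and $11/9$ for a hundred.

**Remark.** The oscillations in (b) have size $\mathcal O(\eta)$, so the objective stays close to optimal. What fails is the existence of a limiting model and of a final set of selected features.

The instance in Theorem 4.2 violates strict complementarity. The next result, a federated counterpart of [9, 10], shows that this is necessary for an instance to defeat *all* small learning rates.

**Proposition 4.3.** *Suppose $|\nabla_jF(w^\star)|<\lambda$ whenever $w^\star_j=0$. There is $\eta_0>0$, depending on the instance and $K$, such that for all $\eta\le\eta_0$ and all $w_0$, every client model eventually has the sign pattern of $w^\star$, and $w_r$ converges linearly.*

### 4.3 Non-Separable Regularizers: No Positive Threshold

**Theorem 4.4.** *Let $M=2$ and $0<\delta<1$. There are an invertible rational matrix $D$ and rational quadratic clients with $\|H_m-I\|<\delta$ such that the following holds for the regularizer $\lambda\|Dw\|_1$. For all $K,\eta,N$ as in Theorem 4.2, some initialization satisfies (a) and (b), and it is rational and computable when $\eta$ is rational.*

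### 4.4 Proof Sketch and Discussions

**Step 1: A reference run.** The dual state typically grows linearly, so it has no fixed point. We use Brouwer's theorem to find a run whose *primal* models repeat in every round (Lemma A.1).

**Step 2: The constant $\sqrt M$.** Perturb the reference run, and let $a^m$ be the response of client $m$'s models. Soft thresholding is coordinatewise monotone, so all the $a^m$ lie in one orthant. Therefore $\sum_m\|a^m\|\le\sqrt M\,\|\sum_ma^m\|$. This lets the common Hessian $Q$ dominate the differences $H_m-Q$ when $\delta\sqrt M<1$. Equality holds when the clients respond equally strongly on disjoint features.

**Step 3: Computing in the equality case.** We give each client its own block of features and cancel the restoring force exactly. One round then performs one small step of a prescribed ReLU network (Lemma B.1). We build such a network that simulates $\mathcal U$ at every step size (Lemma B.2). Each operation makes a bounded additive error, so we encode the counters as ratios of geometrically growing registers.

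## 5 A Robust Example

Theorem 4.2 uses exact cancellations. Non-convergence at a fixed learning rate does not need them, as we show with the classical motif of three cyclically inhibiting units.

Let $M=3$, $K=2$, $d=6$, $\eta=1/100$ and $\lambda=10^4$, and read the indices $1,2,3$ cyclically. Let $H_m$ be the identity except for

$$H_m[m,m+1]=H_m[m+1,m]=3,\qquad H_m[m+1,m+1]=10.$$

Then $0\prec H_m\prec11I$, so $\eta\le1/(4KL)$ with $L=11$. Let $\beta_m$ equal $600$ in coordinate $m$, $-299$ in the other two of the first three coordinates, and $1$ in the last three.

**Proposition 5.1.** *For almost all data $(H_m,b_m)$ in a neighborhood of this instance, and almost all $w_0$ in a neighborhood of $0$, the sequence $w_r$ does not converge.*

*Proof.* Write the server margin as $(p,u)\in\mathbb R^3\times\mathbb R^3$. Set $y_m:=p_m+\eta(\beta_{m,m}-H_m[m,4{:}6]\,u)$. Suppose that (2) applies throughout a round, that the last three coordinates stay positive, and that among the first three only coordinate $m$ of client $m$'s second model can be nonzero. That coordinate is then $(y_m)_+$, and the round has the form

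$$
(y,u)\leftarrow(y,u)+\eta\big(c-A(y_+,u)\big), \tag{3}
$$

where $A$ and $c$ are continuous in the data. For the unperturbed data, $y=p+6\cdot\mathbf 1$ and (3) is

$$
y_m\leftarrow y_m+\tfrac\eta3\big(4-(y_m)_+-3(y_{m-1})_+\big),\qquad u\leftarrow\mathbf 1+(1-\eta)^2(u-\mathbf 1).
$$

Let $\Omega_r:=\{-r-1\le y_j\le5,\ |u_j-1|\le\frac12\text{ for all }j\}$. For $r\ge1$, a round starting in $\Omega_r$ has the pattern above and ends in $\Omega_{r+1}$, with slack uniform in $r$. Since $(y_+,u)$ is uniformly bounded on these sets, the same is true for nearby data. The unperturbed run from $w_0=0$ starts at $(6\cdot\mathbf 1,0)$, follows the displayed recursion and tends to $(\mathbf 1,\mathbf 1)$. So it enters the interior of some $\Omega_r$, and by continuity all nearby runs do too.

For the unperturbed data, $A=\frac13(I+3C)\oplus(2-\eta)I$, where $C$ is the cyclic shift. The following properties hold there and persist nearby:

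- All principal minors of $A$ are positive.
- The vector $\xi^\star:=A^{-1}c$ is positive.
- The matrix $I-\eta A$ has an eigenvalue of modulus greater than one.

Moreover, the lower-left block of $A$ has columns $\frac13H_m[4{:}6,m]$, so it is invertible for almost all data.

Suppose $w_r=(0,u_r)$ converges. By (3) and this invertibility, $(y_+,u)$ converges to some $\xi\ge0$. The state is bounded above, so $A\xi-c\ge0$, with equality wherever $\xi_j>0$. Thus $(\xi-\xi^\star)_j\,(A(\xi-\xi^\star))_j\le0$ for all $j$. For a matrix with positive principal minors, this forces $\xi=\xi^\star$ [20].

So the run eventually follows an affine map with an unstable eigenvalue and converges to its fixed point. It must then lie in a fixed proper affine subspace from some round on. Each round differs from the identity by a map with Lipschitz constant at most $(1+11\eta)^2-1<1$, and is therefore bi-Lipschitz. Hence the convergent initializations form a countable union of null sets. ∎

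## 6 Conclusion

On the Lasso, FedDualAvg is guaranteed to settle when the Hessian dissimilarity is below $1/\sqrt M$. For any larger dissimilarity, no algorithm can decide in general whether it will. Primal averaging has no such limitation. We leave open the boundary case $\delta=1/\sqrt M$, and the thresholds for the nuclear norm and total variation.

---

Appendix A proves the convergence results. Appendices B and C prove Theorems 4.2 and 4.4.

## A Proof of Theorem 4.1 and Proposition 4.3

### A.1 Main Theorem and Lemmas

In the setting of Theorem 4.1, let $\gamma:=(1-\delta\sqrt M)\mu$. The learning rate satisfies

$$
\eta KL\le\tfrac14,\qquad 2\eta KL^2\le\frac{\gamma}{2\sqrt M}. \tag{4}
$$

**Lemma A.1 (Reference run).** *In the setting of Theorem 4.1, there are $r_0\in\mathbb N$, $s\in[-\lambda,\lambda]^d$ and a run $(\bar z_r)_{r\ge r_0}$ of FedDualAvg whose client models $\bar w^m_k$ do not depend on $r$, and whose dual states satisfy $\bar z^m_{r+1,k}=\bar z^m_{r,k}+\eta Ks$.*

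We defer its proof to Appendix A.2.

**Lemma A.2 (Potential).** *Let $\theta_r\ge0$ and $\|\bar z_{r+1}-\bar z_r\|_\infty\le\theta_{r+1}-\theta_r$. Define*

$$
\varphi_r(\Delta):=S_{\theta_r}(\bar z_r+\Delta)-S_{\theta_r}(\bar z_r),\qquad \Psi_r(\Delta):=\sum_j\int_0^{\Delta_j}\varphi_{r,j}(t)\,dt.
$$

*Then $\Delta_j\varphi_{r,j}(\Delta_j)\ge0$, the gradient $\nabla\Psi_r=\varphi_r$ is 1-Lipschitz, and $0\le\Psi_{r+1}\le\Psi_r$ pointwise.*

*Proof.* Put $P_r:=\bar z_{r,j}-\theta_r$ and $P'_r:=-\bar z_{r,j}-\theta_r$. Both are non-increasing in $r$, and

$$
\varphi_{r,j}(t)=\big[(P_r+t)_+-(P_r)_+\big]+\big[(P'_r)_+-(P'_r-t)_+\big].
$$

Each bracket is zero or has the sign of $t$. By convexity of the positive part, its absolute value is non-decreasing in $P_r$ or $P'_r$, respectively. The Lipschitz bound is that of $S_\theta$. ∎

*Proof of Theorem 4.1.* Apply Lemma A.2 to $(\bar z^m_{r,k},\theta_{r,k})$ for each $m$ and each $k<K$. Let $\Psi_r$ now denote the sum of these $MK$ potentials. It is $MK$-smooth.

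Fix $r\ge r_0$ and set

$$
\Delta_r:=z_r-\bar z_r,\qquad a^m_k:=S_{\theta_{r,k}}(\bar z^m_{r,k}+\Delta_r)-\bar w^m_k,\qquad a^m:=\sum_ka^m_k,\qquad a:=\sum_ma^m.
$$

Then $a=\nabla\Psi_r(\Delta_r)$. All the $a^m_k$ lie in one orthant. Hence any partial sum over $k$ has norm at most $\|a^m\|$, and

$$
\sum_m\|a^m\|\le\Big(M\sum_m\|a^m\|^2\Big)^{1/2}\le\sqrt M\,\|a\|. \tag{5}
$$

The actual differences are $d^m_k:=w^m_{r,k}-\bar w^m_k$. Let $E^m:=\sum_k\|d^m_k-a^m_k\|$. Since $z^m_{r,k}-\bar z^m_{r,k}=\Delta_r-\eta H_m\sum_{l<k}d^m_l$, we have

$$
\|d^m_k-a^m_k\|\le\eta L\Big\|\sum_{l<k}d^m_l\Big\|\le\eta L(\|a^m\|+E^m).
$$

Summing over $k$ and using (4) gives $E^m\le2\eta KL\|a^m\|$. In particular, $\|d^m_k\|\le2\|a\|$.

The server update is $\Delta_{r+1}=\Delta_r-\frac\eta MG$, where $G:=\sum_mH_m\sum_kd^m_k$. By (4) and (5),

$$
\|G-Qa\|\le\sum_m\big(\delta\mu\|a^m\|+LE^m\big)\le\Big(\delta\mu\sqrt M+\frac\gamma2\Big)\|a\|=\Big(\mu-\frac\gamma2\Big)\|a\|.
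$$

Hence $\langle a,G\rangle\ge\frac\gamma2\|a\|^2$ and $\|G\|\le2L\|a\|$. Monotonicity in $r$, smoothness and $M\ge2$ now yield

$$
\Psi_{r+1}(\Delta_{r+1})\le\Psi_r(\Delta_r)-\frac\eta M\Big(\frac\gamma2-2\eta KL^2\Big)\|a\|^2\le\Psi_r(\Delta_r)-\frac{\eta\gamma}{8M}\|a\|^2.
$$

Telescoping shows that $\|a\|^2$, and hence $\|d^m_k\|^2$, is summable over $r$. The reference run does not depend on $w_0$. ∎

### A.2 Deferred Proof of Lemma A.1

We encode a subgradient and a margin in one variable $x\in\mathbb R^d$. Let $s_j(x):=\lambda\max\{-1,\min\{1,x_j\}\}$ and $J:=\{j:|x_j|>1\}$. For $j\in J$, let

$$
\chi_j:=\operatorname{sign}x_j,\qquad p_j:=|x_j|-\frac1{|x_j|-1}.
$$

Define, recursively in $k$,

$$
g^m_k:=\sum_{l<k}\nabla F_m(\bar w^m_l),\qquad
\bar w^m_{k,j}:=\begin{cases}\chi_j\,(p_j-\eta\chi_jg^m_{k,j}-\eta\lambda k)_+,&j\in J,\\0,&j\notin J.\end{cases}
$$

By induction on $k$, these are continuous in $x$, because $p_j\to-\infty$ as $|x_j|\downarrow1$. Therefore $\Gamma(x):=s(x)+\frac1{MK}\sum_mg^m_K$ is continuous.

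Let $C$ denote constants independent of $x$. We have $\|\bar w^m_0-x\|_\infty\le2$. So $E:=\max_{m,k<K}\|\bar w^m_k-x\|$ satisfies $E\le\eta KL(\|x\|+E)+C$, which gives $E\le2\eta KL\|x\|+C$. Since $H_m\succeq(1-\delta)\mu I\succeq\gamma I$,

$$
\langle\Gamma(x),x\rangle\ge(\gamma-2\eta KL^2)\|x\|^2-C\|x\|.
$$

By (4), this is positive on a large sphere. By Brouwer's theorem, $\Gamma$ has a zero $x$.

Fix this $x$. Choose $r_0$ with $\theta_{r_0,0}\ge\sum_{j\in J}|p_j|+\eta\max_{m,k}\|g^m_k\|_\infty$. For $r\ge r_0$, set

$$
\bar z_{r,j}:=\chi_j(\theta_{r,0}+p_j)\quad(j\in J),\qquad \bar z_{r,j}:=\eta K(r-r_0)s_j\quad(j\notin J).
$$

Consider $\bar z^m_{r,k}:=\bar z_r-\eta g^m_k$. For $j\in J$, we have $\chi_j\bar z^m_{r,k,j}\ge0$. For $j\notin J$, we have $|\bar z^m_{r,k,j}|\le\theta_{r,0}$. In both cases, thresholding at $\theta_{r,k}$ returns $\bar w^m_{k,j}$, so (1) holds. Finally, $\Gamma(x)=0$ gives

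$$\bar z_{r+1}-\bar z_r=\eta Ks=-\frac\eta M\sum_mg^m_K,$$

which is the server update. ∎

### A.3 Proof of Proposition 4.3

Let $s:=-\nabla F(w^\star)$ and $L:=\max_m\|H_m\|$. Apply Lemma A.2 to $\bar z_r:=w^\star+\eta rKs$ and $\theta_{r,0}$, noting that $S_{\theta_{r,0}}(\bar z_r)=w^\star$. Put $V_r:=\Psi_r(z_r-\bar z_r)$. The gradient of $\Psi_r$ at this point is $v_r:=w_r-w^\star$.

Choose $\rho>0$ such that $3\rho<|w^\star_j|$ on the support of $w^\star$, and $3L\rho<\lambda-|s_j|$ off it. Since $\Psi_r$ is nonnegative and 1-smooth, $V_r\ge\frac12\|v_r\|^2$. Direct integration gives equality when $\|v_r\|\le\rho$.

For small $\eta$, (1) gives $\|w^m_{r,k}-w_r\|\le C\eta(1+\|v_r\|)$, where the constants $c,C>0$ here and below depend only on the instance and $K$. So in one round, $z_r-\bar z_r$ changes by $-\eta K\,\nabla^2F\,v_r$, up to an error of norm $C\eta^2(1+\|v_r\|)$. Therefore

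$$
V_{r+1}\le V_r-c\eta\|v_r\|^2+C\eta^2(1+\|v_r\|)^2.
$$

For small $\eta$, the potential drops by at least $c\eta\rho^2/2$ when $\|v_r\|>\rho$, and $V_{r+1}\le2\rho^2$ otherwise. Hence, for all large $r$, we have $V_r\le2\rho^2$ and $\|w^m_{r,k}-w^\star\|\le3\rho$.

The signs on the support are then correct. Off the support, $|z_{r+1,j}-z_{r,j}|\le\eta K(|s_j|+3L\rho)$, so $\theta_{r,0}-|z_{r,j}|\to\infty$. Local displacements are bounded, so these coordinates eventually vanish at every client. From then on, (1) is FedAvg for the quadratics $F_m+\lambda\langle\operatorname{sign}w^\star,\cdot\rangle$ restricted to the support, which is a contraction. ∎

## B Proof of Theorem 4.2

### B.1 Main Theorem and Lemmas

Let $W$ be a rational $n\times n$ matrix whose last two columns vanish. An *$\varepsilon$-orbit* is a sequence satisfying

$$
y_{r+1}=y_r+\varepsilon W(y_r)_+,\qquad r\ge1.
$$

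We call it *admissible*, with scale $c\in(0,1]$ and outputs $o_r\in[-2,2]$, if all entries of $y_r$ lie in $[-r,1]$ and the last two are $c(3+o_r)$ and $c(3-o_r)$.

**Lemma B.1 (FedDualAvg runs ReLU networks).** *Given $W$, $M\ge2$ and $\delta\in(1/\sqrt M,1)$, there are a rational $\rho\in(0,1]$ and a rational instance of* (FL)*, with $\|H_m-I\|<\delta$ and $w^\star=0$, that have the following property.*

*For every $K\ge2$, $0<\eta\le\frac1{8K}$ and admissible $(\eta\rho/M)$-orbit, some initialization gives $w_r=(u_r)_+e_0$ for all $r\ge1$, where*

$$
u_1=0,\qquad u_{r+1}=u_r-\alpha(u_r)_++2\eta^2\rho c\,o_r,\qquad u_r\le c/K, \tag{6}
$$

*for a constant $\alpha\in[\frac34\eta K,\eta K]$. Moreover, $\hat w_R$ equals a fixed positive multiple of $\frac1R\sum_{r<R}w_r$, up to $\mathcal O(1/R)$. If $\eta$ and $y_1$ are rational, the initialization is rational and computable.*

**Lemma B.2 (ReLU networks run counter machines at every step size).** *There is a matrix $W$ as above and, for each $N$, a computable rational $y_1$, such that for every $\varepsilon\in(0,1]$ the $\varepsilon$-orbit from $y_1$ is admissible and satisfies:*

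*(a) If $\mathcal U$ halts on $N$, then $o_r\to0$.*

*(b) Otherwise, $\limsup_R\frac1R\sum_{r<R}o_r\ge\frac14$. Also, for some $\tau>0$ and infinitely many $R$, we have $o_r\le-\frac12$ throughout $[R,(1+2\tau)R]$.*

*Proof of Theorem 4.2.* Combine the two lemmas. By (6),

$$(u_{r+1})_+\le(1-\alpha)(u_r)_++2\eta^2\rho c|o_r|.$$

So if $\mathcal U$ halts, then $w_r\to0=w^\star$.

Suppose $\mathcal U$ does not halt. Summing (6) and using $u_R\le c/K$ gives

$$
\limsup_R\frac1R\sum_{r<R}(u_r)_+\ge\frac{\eta^2\rho c}{2\alpha}>0. \tag{7}
$$

On each window in Lemma B.2(b), $u_r$ falls by at least $\eta^2\rho c$ per round. Hence $w_r=0$ on $[(1+\tau)R,(1+2\tau)R]$ for infinitely many $R$. With (7), this shows that feature $0$ enters and leaves the support infinitely often.

If the running means of $(u_r)_+$ had a limit, these windows would force it to be zero, contradicting (7). So neither $w_r$ nor $\hat w_R$ converges. The statement about $w_0=0$ is proved in Appendix B.4. ∎

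### B.2 Deferred Proof of Lemma B.1

**Step 1: The instance.** Let $f_m:=\mathbf 1-e_m\in\mathbb R^M$ and

$$
T_m:=I-\frac1M\Big(e_me_m^\top+e_mf_m^\top+f_me_m^\top-\frac{f_mf_m^\top}{M-1}\Big).
$$

In the orthonormal pair $(e_m,f_m/\sqrt{M-1})$, the matrix in parentheses is

$$\begin{pmatrix}1&\sqrt{M-1}\\\sqrt{M-1}&-1\end{pmatrix},$$

and it vanishes on the orthogonal complement. Hence $\|T_m-I\|=1/\sqrt M$. Also $T_me_m=e_m-\mathbf 1/M$, so

$$
\sum_mT_me_m=0. \tag{8}
$$

The features consist of a readout coordinate $0$ and $M$ blocks of size $n$, indexed cyclically. Let $v:=e_{n-1}-e_n\in\mathbb R^n$, so that $Wv=0$. Let $B_m$ be the symmetric matrix whose only nonzero blocks are

$$
B_m[m+1,m]=-W,\qquad B_m[0,m]=-v^\top,\qquad B_m[0,m+1]=v^\top,
$$

and their transposes. Set

$$
H_m:=\big(1\oplus(T_m\otimes I_n)\big)+\rho B_m,
$$

with $\rho$ small enough that $\|H_m-I\|<\delta$.

Let $\beta_m$ equal $2$ on block $m$, $-2/(M-1)$ on the other blocks, and $0$ on the readout. Take any rational $\lambda\ge3$ and $b_m:=\lambda\mathbf 1+\beta_m$. Since $\sum_m\beta_m=0$, we have $\nabla F(0)=-\lambda\mathbf 1$, and so $w^\star=0$.

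**Step 2: One round.** We show that the following invariant passes from round $r\ge1$ to round $r+1$:

> The server margin equals $\eta\big(y_r-2(K-1)\mathbf 1\big)$ on every block, and equals $u_r\in[-\eta r,c/K]$ on the readout.

Drop the index $r$ and follow (2) for client $m$. Put

$$\sigma_k:=\sum_{l<k}(1-\eta)^l,\qquad t_k:=\rho\sigma_ku_+\in[0,c].$$

If no block was active before step $k$, then the readout at step $k$ is $(1-\eta)^ku_+$. The margins on block $m$ and on a block $i\ne m$ are, respectively,

$$
\eta\big(y-2(K-1-k)\mathbf 1+t_kv\big),\qquad
\eta\Big(y-2(K-1)\mathbf 1-\frac{2k}{M-1}\mathbf 1-\mathbb 1_{\{i=m+1\}}\,t_kv\Big). \tag{9}
$$

For $k\le K-1$, these are nonpositive, except possibly on block $m$ at step $K-1$. There the model equals $\eta(y_++t_{K-1}v)$, because the last two entries of $y$ are at least $c$. All margins are at least $-\eta(r+4K)\ge-2\theta_{r,0}$, which justifies the use of (2).

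We now average the updates over clients. The terms $\beta_m$ cancel. The effect of the readout on block $i$ also cancels, since all clients have the same readout and $\sum_mB_m[i,0]=0$. By (8), $\sum_mH_m[i,m]=-\rho W$. So the margin on every block changes by

$$
\frac{\eta^2\rho}M\,W(y_++t_{K-1}v)=\eta\,(y_{r+1}-y_r).
$$

The readout margin changes by

$$
-\eta\sigma_Ku_++\eta^2\rho\,v^\top(y_++t_{K-1}v)=-\alpha u_++2\eta^2\rho c\,o,\qquad \alpha:=\eta\sigma_K-2\eta^2\rho^2\sigma_{K-1}.
$$

Since $\frac78K\le\sigma_K\le K$ and $\eta\le\frac1{16}$, we get $\alpha\in[\frac34\eta K,\eta K]$. Therefore

$$
\min\{u_r,0\}-\eta\le u_{r+1}\le(1-\alpha)\frac cK+4\eta^2c\le\frac cK.
$$

This proves the invariant and (6).

For $k<K$, averaging (9) over clients gives negative margins on all blocks. So the $(r,k)$ term of $\hat w_R$ is $(1-\eta)^kw_r$, while the $(r,K)$ term is $w_{r+1}$. Thus

$$\hat w_R=\frac{\sigma_K}{KR}\sum_{r<R}w_r+\mathcal O(1/R).$$

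**Step 3: Initialization.** Since $\|H_m\|\le2$, the map $z_0\mapsto z_1$ differs from the identity by a map with Lipschitz constant at most $(1+2\eta)^K-1<1$. It is therefore a bijection, and exactly one $w_0$ establishes the invariant at $r=1$ with $u_1=0$.

For rational $\eta$, this map is piecewise affine with rational pieces. So the preimage of a rational point is rational, and it can be found by enumeration. ∎

### B.3 Deferred Proof of Lemma B.2

The machine has counters $C_1,C_2$. An instruction does one of three things: it increments a counter, it tests a counter and decrements it if nonzero, or it halts.

**Step 1: Registers and moves.** We use registers $X=(X_0,X_1,X_2)$ and $Y$. A *move* $(a,b)$ has two phases. It first *drains* at velocity $(\dot X,\dot Y)=(-a,1)$ until some $X_j$ reaches zero. It then *refills* at velocity $(b,-1)$ until $Y$ reaches zero. We need two kinds of move.

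- **Double $X_i$.** Take $a=e_i$ and $b=2e_i$.
- **Test $C_i$.** Take $a=b=e_0+\frac32e_i$. If $X_i=2^{C_i}X_0$, then $X_i$ empties first when $C_i=0$, and $X_0$ empties first otherwise. The refill restores $X$.

We increment $C_i$ by doubling $X_i$, and decrement it by doubling the other two $X$-registers. Every non-halting instruction ends by doubling all three, so it uses four to six moves.

Let $\bar X$ denote the registers under exact execution from $10^5(1,2^N,1)$. Between instructions, $\bar X_i=2^{C_i}\bar X_0$. During the $\ell$-th executed instruction, $\ell=0,1,\dots$, every $\bar X_j$ is at least $2^\ell10^5$.

**Step 2: The network.** We form a directed graph with the following vertices:

- a drain vertex for each move in the program;
- a refill vertex for each doubling, and two for each test, one per outcome;
- a halt vertex.

Edges follow the order of execution. The graph is bipartite, with the refill vertices on one side, and has no cycle of length two.

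Each vertex $q$ has a velocity $\nu_q\in[-2,2]^4$, which is zero at the halt vertex. It also has a *trigger* $Z_q$, the register whose emptying leads into $q$. This is $Y$ for drain and halt vertices, and the appropriate $X_j$ for refill vertices.

Let $\operatorname{sat}(t):=t_+-(t-1)_+$. Give each vertex a variable $x_q$ and put $s_q:=\operatorname{sat}(x_q-1)$. Let $s_{\rm dr}$ and $s_{\rm re}$ be the sums of $s_q$ over drain and refill vertices. One iteration, which we count as $\varepsilon$ units of time, is

$$
\begin{aligned}
(X,Y)&\leftarrow(X,Y)+\varepsilon\textstyle\sum_qs_q\nu_q,\\
x_q&\leftarrow x_q+\varepsilon(I_q-x_q),\\
o&\leftarrow o+\varepsilon(2s_{\rm re}-s_{\rm dr}-o),
\end{aligned} \tag{10}
$$

where

$$
I_q:=-1+\sum_{p\to q}s_p+\operatorname{sat}(-Z_q)+4\operatorname{sat}(x_q)-5\sum_{q\to p}s_p.
$$

We start with $X=\bar X$, $Y=o=0$, $x_q=2$ at the first vertex, and $x_q=0$ elsewhere.

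The system *rests at $p$* if $x_p\ge2$ and all other $x_q\le0$. Its registers then move at velocity exactly $\nu_p$. It stays at rest while the triggers of all successors of $p$ are nonnegative, since then $I_p\ge3$ and all other $I_q\le0$.

Below, the variables are positive only at a single vertex or at the two ends of one edge. By bipartiteness, all $I_q$ and $x_q$ then stay in $[-6,5]$, and $o$ stays in $[-1,2]$.

**Claim B.3.** *Suppose the system rests at $p$, with $p\to q$ and $Z_q<0$. Suppose the triggers of all other successors of $p$, and of all successors of $q$, are at least $100$. Then the system rests at $q$ within time $18$. Meanwhile only $x_p$ and $x_q$ can be positive, and each register changes by at most $72$.*

*Proof.* While only $x_p$ and $x_q$ can be positive, the registers move at speed at most $4$. So the listed triggers stay positive for time $18$. Any third vertex has either no active predecessor, or exactly one and a positive trigger. Its input is therefore nonpositive. By induction, its variable stays nonpositive during this time.

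We bound four stages, allowing an extra $\varepsilon\le1$ in each for rounding.

1. While $x_q<1$, we have $s_q=0$ and $I_p\ge3$, so $s_p=1$. Then $Z_q$ falls at speed at least $1$. Within time $2$, either $Z_q\le-1$ or $x_q\ge1$.
2. While $x_q<1$ and $Z_q\le-1$, we have $I_q=1+4\operatorname{sat}(x_q)\ge x_q+1$. So $x_q\ge1$ within a further time $8$.
3. From then on $I_q\ge3$. So $x_q\ge2$ within a further time $2$, and it stays there.
4. Now $s_q=1$, and $p$ has no active predecessor. So $I_p\le-1$, and $x_p\le0$ within a further time $6$. ∎

**Step 3: Summable errors.** We show by induction that each move starts at rest at the correct drain vertex, with $|Y|\le100$ and $|X_j/\bar X_j-1|\le0.1$ for all $j$.

Let $t^*:=\min_{a_j>0}X_j/a_j\ge6\cdot10^4$. A drained register first becomes negative at a time in $(t^*,t^*+1]$. In a test it is the correct register:

- If $C_i=0$, then $X_0-\frac23X_i\ge0.16\,\bar X_0$.
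- If $C_i\ge1$, then $X_i-\frac32X_0\ge0.15\,\bar X_0$.

In either case, the competing register is still above $100$ at that time. So is $Y$. Hence Claim B.3 takes the system to the correct refill vertex.

The system rests there until $Y<0$. This takes time within $1+100+72+1=174$ of $t^*$. Each $X_j$ is then within $2+72+2\cdot174=422$ of the result of performing the move exactly from its actual starting value of $X$. In particular it exceeds $100$, and Claim B.3 applies again.

The move thus ends with $|Y|\le73$ and an error of at most $500$ in each $X_j$. An exact move preserves $X_j/\bar X_j$. The total change in this ratio over the whole run is therefore at most

$$
\sum_{\ell\ge0}\frac{6\cdot500}{2^\ell10^5}=0.06.
$$

This closes the induction. It also shows that all registers stay above $-100$.

**Step 4: The output.** If $\mathcal U$ halts, the system eventually rests at the halt vertex forever, and $o_r\to0$.

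Suppose it does not halt. Summing the equations for $Y$ and $o$ in (10) gives

$$
\sum_{r<R}o_r=\frac12\sum_{r<R}(s_{\rm re}+s_{\rm dr})-\frac{\frac32Y_R+o_R}\varepsilon.
$$

When $R$ is the start of a move, $|Y_R|\le100$, and at least half of the earlier iterations were spent at rest. This gives the bound $\frac14$ in (b).

Let $X^{\max}$ be the largest exact register at the end of an instruction. This maximum at least doubles with each instruction, so the time elapsed so far is $\mathcal O(X^{\max})$. The closing doubling of that register rests at a drain vertex for time at least $0.45X^{\max}$. During that period, $o$ approaches $-1$ geometrically. This gives the windows in (b).

**Step 5: Standard form.** The increments in (10) are $\varepsilon$ times rational linear combinations of the positive parts of

$$
1,\qquad \pm x_q,\quad x_q-1,\quad x_q-2,\qquad \pm o,\qquad -Z,\quad -Z-1\quad(Z\in\{X_0,X_1,X_2,Y\}).
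$$

List these quantities in a vector $y$ and append $3+o$ and $3-o$. Each entry is affine in the state. Hence $y$ is an $\varepsilon$-orbit of a rational matrix $W$ that is independent of $\varepsilon$ and $N$, and whose last two columns vanish.

The entries of $y$ are at most $100$, start no lower than $-2^N10^5-1$, and change by at most $11$ per iteration. A positive multiple of an orbit is an orbit. Multiplying by $c:=2^{-N-1}10^{-5}$ makes it admissible. ∎

### B.4 Zero Initialization

Let $K=2$ and fix a rational $\eta$. Let $p^\circ$ be the server margin after one round from $w_0=0$, and let $p^\dagger$ be the margin required at $r=1$ in Appendix B.2. We add one feature that is active only once.

For a large rational $\Lambda$, give the new feature diagonal entry $1$ in every $H_m$. Its entry is $\Lambda$ in $\beta_1$ and $-3\Lambda$ in every other $\beta_m$. Couple it to the old features in $H_1$ only, through the vector

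$$
h:=\frac{M(p^\circ-p^\dagger)}{\eta^2\Lambda}.
$$

Take $\lambda:=10\Lambda$ and $b_m:=\lambda\mathbf 1+\beta_m$. For large $\Lambda$, we still have $\|H_m-I\|<\delta$ and $w^\star=0$.

From $w_0=0$, the second model of client $m$ is $\eta(\beta_m)_+$. The old margins after round $0$ are therefore $p^\circ-\eta^2\Lambda h/M=p^\dagger$. The new margin is at most $-2\eta\Lambda$.

In each later round, the first local step changes the new margin by an amount in $[-3\eta\Lambda,2\eta\Lambda]$. The whole round changes it by an amount in $[-7\eta\Lambda,0]$. It thus stays in $[-2\theta,0]$, so the new feature is never active again. The simulation proceeds as before. ∎

## C Proof of Theorem 4.4

Step 2 of Appendix B.2 uses the matrices $T_m$ only through (8). We obtain (8) from nearly equal Hessians by making the two blocks nearly antiparallel.

Choose a rational $t\in(0,\delta)$, and let $\omega:=\frac{1-t^2}{1+t^2}$. Let $U_0$ be the matrix with unit columns $(1,0)^\top$ and $(-\omega,\frac{2t}{1+t^2})^\top$. Let $P$ be the orthogonal reflection that exchanges these columns, which is rational. Define

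$$
A_1:=\begin{pmatrix}1&-t\\-t&1\end{pmatrix},\qquad A_2:=PA_1P,\qquad T_m:=U_0^\top A_mU_0.
$$

Since $\omega+\frac{2t^2}{1+t^2}=1$, we have $T_1e_1=(1,-1)^\top$ and $T_2e_2=(-1,1)^\top$. So (8) holds.

Build $\tilde H_m$ and $\tilde b_m$ from these $T_m$ as in Appendix B.2. Set

$$
U:=1\oplus(U_0\otimes I_n),\qquad D:=U^{-1},\qquad H_m:=D^\top\tilde H_mD,\qquad b_m:=D^\top\tilde b_m.
$$

Then $H_m=\big(1\oplus(A_m\otimes I_n)\big)+\rho D^\top B_mD$. Since $\|A_m-I\|=t$, we get $\|H_m-I\|<\delta$ for small $\rho$.

In the variables $\tilde w:=Dw$ and $\tilde z:=U^\top z$, the objective and the dual update are those of the Lasso instance $(\tilde H_m,\tilde b_m)$. In particular $w^\star=0$. The primal model is now determined by

$$
\tilde z-U^\top U\tilde w\in\theta\,\partial\|\tilde w\|_1, \tag{11}
$$

where $U^\top U$ is the identity apart from $-\omega I_n$ between the two blocks.

We check that the models of Appendix B.2 satisfy (11). When both blocks vanish, (11) is the soft-thresholding condition. At step $K-1$ of client $m$, the only change is on the other block, whose margin is increased by $\omega$ times the model on block $m$. This increase lies in $[0,2\eta]$ in each coordinate. By (9) with $M=2$, that margin is at most $\eta(2-4(K-1))\le-2\eta$. So the sum remains in $[-2\theta,0]$, and (11) holds.

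The run is therefore the one in Appendix B.2. The initialization argument also carries over, because the proximal map of $\theta\|D\cdot\|_1$ is non-expansive and, for rational $\theta$, piecewise affine with rational pieces. The argument of Appendix B.1 now gives (a) and (b). ∎
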